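# On the Optimal Number of Sweeps for Sparse Common Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $m$ directed operators on $R^n$ that satisfy the usual closedness condition, change at most $s$ coordinates each, and have a common fixed point in $[-1,1]^n$. We give a component-averaging scheme that stores $O(n)$ numbers and comes within distance $\varepsilon$ of every fixed point set in $O(\sqrt s\,\varepsilon^{-1}\log 2m)$ sweeps through the operators. The work spent on one operator during a sweep depends on that operator; for an orthogonal projection it is one evaluation. We prove two lower bounds, which hold already for half-spaces when $s\ge3$ and $\varepsilon$ is small. Among deterministic local methods the scheme is optimal up to an absolute constant, if $m\ge(s/\varepsilon)^2$. Every method, even a randomized one, with $n^{r-\delta}$ bits of memory, $3\le r\le s$, needs $\Omega_{r,\delta}(\sqrt s/\varepsilon)$ sweeps, if $n$ exceeds a fixed power of $s/\varepsilon$. The hard problems have at most $n^r$ constraints.

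## 1 Introduction

Let $T_1,\dots,T_m$ be directed operators on $R^n$, let $C_i:=\operatorname{Fix}T_i$, and suppose that each $T_i$ changes at most $s$ coordinates. We assume throughout that there is a point

$$z\in B\cap C_1\cap\dots\cap C_m,\qquad B:=[-1,1]^n. \tag{1}$$

Any other known cube reduces to $B$ by translation and scaling. We look for an *$\varepsilon$-solution*, that is, a point $x$ with

$$d(x,C_i)\le\varepsilon\quad\text{for all } i=1,2,\dots,m, \tag{2}$$

where $d$ is the Euclidean distance.

Censor and Segal [8] introduced sparse families of directed operators and studied a scheme that processes strings of operators and merges the results by component-wise averaging. Such schemes are meant for problems that are too large to store. They keep a few vectors and sweep through the operators repeatedly. The analysis in [8] is asymptotic, and leaves open how much sparseness can save. For the simultaneous version with orthogonal projections, the standard Fejér estimate guarantees (2) after about $ms/\varepsilon^2$ sweeps.

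We determine the best possible number of sweeps, up to a logarithm for methods with limited memory and up to a constant for local methods.

1. If each $T_i-I$ is closed at $0$, then $3\lceil4\sqrt s\ln(5m)/\varepsilon\rceil$ sweeps and $O(n)$ stored numbers suffice (Theorems 9 and 12). The scheme uses component averaging with weights that grow exponentially with the distances $d(x,C_i)$.

2. Let $s\ge3$, $\varepsilon\le1/10$ and $m\ge(s/\varepsilon)^2$. A deterministic method that passes information only between operators sharing a coordinate needs $\sqrt s\log_2m/(40\varepsilon)$ rounds (Theorem 14). The new scheme is such a method.

3. Fix $r\ge3$ and $\delta\in(0,1)$. Let $s\ge r$, let $\varepsilon$ be small, and let $n$ exceed a suitable power of $s/\varepsilon$. Then any method with $n^{r-\delta}$ bits of memory needs $\Omega(\sqrt s/\varepsilon)$ sweeps on problems with at most $n^r$ half-spaces (Theorem 18). No restriction is placed on its computations. For half-spaces with polynomially bounded integer coefficients, this order is exact for every memory size between $n^{1+\delta}$ and $n^{r-\delta}$ (Corollary 20).

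In the range of the third result, a method that may store almost the whole problem gains at most a logarithmic factor over one that stores a few vectors.

Section 2 contains the definitions. Section 3 presents and analyzes the scheme. Section 4 proves the lower bounds in the special case of linear inequalities.

### 1.1 Earlier work

String averaging is due to Censor, Elfving and Herman [6], and component averaging to Censor, Gordon and Gordon [7]. They were combined by Gordon and Gordon [12] for projections and in [8] for directed operators.

Smoothing [18] and the mirror-prox method [17] give rates of order $1/\varepsilon$, with a constant proportional to the Euclidean radius of $B$, which is $\sqrt n$. For linear inequalities, Sherman [20] removed this factor with area-convex regularizers. Assadi, Jambulapati, Jin, Sidford and Tian [4] implemented that approach in $O(n)$ space, and Jambulapati and Tian [14] saved a further logarithm. The rate in our first result is therefore known for half-spaces. We borrow Sherman's idea of coupling exponential weights with a weighted quadratic, the predictor-corrector pattern of [17], and the idea in [4] of recomputing weights instead of storing them. The new points are that the sets are arbitrary, are accessed only through their operators, and require no global normalization.

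Lower bounds in a matrix-vector oracle model, such as those of Diakonikolas and Kornowski [11] for packing and covering, do not apply to methods that read the constraints themselves. The graph-streaming bounds of Guruswami and Onak [13] and of Chen et al. [9] do apply, because reachability can be written with inequalities $x_u\le x_v$. They reach about $\log n/\log\log n$ sweeps for nearly linear memory and $o(\sqrt{\log n})$ sweeps for nearly quadratic memory. Assadi, Chen and Khanna [3] obtain polynomial bounds for minimum cuts with exponentially large capacities.

Our third result reduces from pointer chasing [19, 21, 16]. Its main ingredient is a sparse encoding in which errors add up along the chase instead of multiplying. The second result uses the indistinguishability argument of distributed computing, as in Kuhn, Moscibroda and Wattenhofer [15]. The upper bound in Corollary 20 is Clarkson's reweighting [10], in the form used for matchings by Ahn and Guha [1] and Assadi [2].

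## 2 Sparse directed operators

For $x,y\in R^n$ let $H(x,y):=\{a\in R^n\mid\langle a-y,x-y\rangle\le0\}$.

**Definition 1** *An operator $T:R^n\to R^n$ with $\operatorname{Fix}T\ne\emptyset$ is* **directed** *if $\operatorname{Fix}T\subseteq H(x,T(x))$ for every $x$. We call $T-I$* **closed at $0$** *if $x^l\to x$ and $T(x^l)-x^l\to0$ imply $T(x)=x$.*

Orthogonal projections and subgradient projectors have both properties [5, 8].

**Definition 2** [8] *A coordinate $j$ is a* **void** *of $T_i$ if $(x-T_i(x))_j=0$ for all $x$. Let $J_i$ be the set of coordinates that are not voids of $T_i$. We call the family* **$s$-sparse** *if $|J_i|\le s$ for all $i$.*

Write $I_j:=\{i\mid j\in J_i\}$ and $\|a\|_i:=(\sum_{j\in J_i}a_j^2)^{1/2}$. Since $C_i=\bigcap_xH(x,T_i(x))$, the set $C_i$ is closed, convex, and invariant under translations along the voids of $T_i$. Let $P_i$ be the orthogonal projection onto $C_i$. Then $x-P_ix$ is supported on $J_i$ and depends only on the coordinates in $J_i$, and

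$$\|x-T_i(x)\|\le d(x,C_i)\le\|x-c\|_i\qquad\text{for all }c\in C_i. \tag{3}$$

In particular, (2) also bounds the residuals of the operators.

**Definition 3** *A* **method with memory $M$** *reads $T_1,\dots,T_m$ in this order, repeatedly. Each such reading is a* **sweep**. *While it holds $T_i$ it may perform any computation involving $T_i$, but it carries only $M$ bits to the next operator. It knows $n,m,s,\varepsilon$ and its position, and may use a random string freely. Its output is computed from its final memory state.*

Call two coordinates *adjacent* if some $J_i$ contains both. Distances between coordinates refer to this graph.

**Definition 4** *A deterministic method is* **$\rho$-local** *if each coordinate $x_j$ of its output is a function only of $j,n,m,s,\varepsilon$ and of those operators, with their indices, that have a non-void coordinate within distance $\rho$ of $j$.*

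A string of evaluations of $T_i$ alone approximates $P_i$. We use the Haugazeau-type iteration of Bauschke and Combettes [5], and include the proof because we need uniformity in the starting point.

**Lemma 5** *Let $T_i-I$ be closed at $0$. For $y\in B$, put $p^0=y$, and let $p^{l+1}$ be the projection of $y$ onto $H(y,p^l)\cap H(p^l,T_i(p^l))$. Then $p^N\to P_iy$ as $N\to\infty$, uniformly in $y\in B$.*

**Proof.** By induction, $C_i\subseteq H(y,p^l)$. Every $a\in H(y,p^l)$ satisfies

$$\|y-a\|^2\ge\|y-p^l\|^2+\|p^l-a\|^2. \tag{4}$$

Let $D=d(y,C_i)\le2\sqrt s$. Taking $a=P_iy$ shows that $\|y-p^l\|\le D$, so all iterates lie in a compact set $Q$ that does not depend on $y$.

Now take $a=p^{l+1}$. Since $\|p^{l+1}-p^l\|\ge\|T_i(p^l)-p^l\|$, the numbers $\|y-p^l\|$ are nondecreasing, and some $l<N$ has $\|T_i(p^l)-p^l\|\le2\sqrt{s/N}$. Put

$$\theta_N:=\sup\{d(p,C_i)\mid p\in Q,\ \|T_i(p)-p\|\le2\sqrt{s/N}\}.$$

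Closedness and compactness give $\theta_N\to0$. We have $\|y-p^N\|\ge\|y-p^l\|\ge D-\theta_N$, so (4) yields $\|p^N-P_iy\|^2\le2D\theta_N$. ■

## 3 The accelerated component-averaging scheme

### 3.1 The weights and the new algorithm

Put $h:=1/(4\sqrt s)$ and $\psi(a):=\cosh\|a\|$. For $x\in R^n$ and $t>0$ define

$$w_i(x,t):=\psi\big(t(x-P_ix)\big),\qquad g_i(x,t):=\nabla\psi\big(t(x-P_ix)\big). \tag{5}$$

Thus $w_i(x,t)=\cosh(t\,d(x,C_i))\ge1$. The vector $g_i(x,t)$ is a nonnegative multiple of $x-P_ix$, and its norm is at most $w_i(x,t)$. For $u\in B$ let

$$\kappa_i(u):=1-\frac{\|u\|_i^2}{2s}\in[1/2,1].$$

For $\mu\in R^n$ and positive weights $w=(w_i)_{i=1}^m$, the *weighted component-averaging operator* is

$$\big(CA(\mu,w)\big)_j:=P_{[-1,1]}\left(\frac{s\,\mu_j}{\sum_{i\in I_j}w_i}\right). \tag{6}$$

If $I_j=\emptyset$, this component is $0$, and $\mu_j$ will always be $0$. With unit weights the denominator counts the operators that touch coordinate $j$, as in [7, 8].

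**Algorithm 6**

***Initialization:*** $x^0=0$ and $\mu^0=0$.

***Iterative step:*** Given $x^k$ and $\mu^k$, let $t=(k+1)h$ and $t'=t+h$.

(i) With $w_i=w_i(x^k,t)$, compute
$$u=CA(\mu^k,w),\qquad y=(tx^k+hu)/t'.$$

(ii) With $w_i'=w_i(y,t')$ and $g_i=g_i(y,t')$, compute
$$\mu'=\mu^k-h\sum_i\kappa_i(u)g_i,\qquad v=CA(\mu',w').$$

(iii) Set
$$\mu^{k+1}=\mu^k-h\sum_i\kappa_i(v)g_i,\qquad x^{k+1}=(tx^k+hv)/t'.$$

Each of the three steps is one sweep, in which $T_i$ adds a contribution to the coordinates in $J_i$. The operators may be divided into disjoint strings in any way and processed in parallel. Each string then reports partial sums for its non-void coordinates only. The iterates stay in $B$, and the algorithm does not use the values of $m$ or $\varepsilon$.

### 3.2 Convergence

**Lemma 7** *Let $x\in R^n$, $u,v\in B$, $t>0$ and $t'=t+h$. Put $y=(tx+hu)/t'$ and $x^+=(tx+hv)/t'$. Write $w_i=w_i(x,t)$, $w_i'=w_i(y,t')$, $w_i^+=w_i(x^+,t')$ and $g_i=g_i(y,t')$. Then*

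$$w_i'\le\sqrt e\,w_i, \tag{7}$$

$$w_i'\le w_i+h\langle g_i,u-z\rangle, \tag{8}$$

$$w_i^+\le w_i'+h\langle g_i,v-u\rangle+\tfrac{\sqrt e}{2}h^2w_i'\|v-u\|_i^2. \tag{9}$$

**Proof.** The function $\psi$ is smooth and convex. The eigenvalues of $\nabla^2\psi(a)$ are $\cosh\|a\|$ and $\sinh\|a\|/\|a\|$, and both are at most $\psi(a)$. We also use $\cosh(\alpha+\beta)\le e^\beta\cosh\alpha$ for $\alpha,\beta\ge0$, and the fact that $h\|b-b'\|_i\le1/2$ for $b,b'\in B$.

Let $c=P_ix$, $p=P_iy$ and $a=t'(y-p)$. The point $(tc+hz)/t'$ lies in $C_i$, so (3) gives

$$t'd(y,C_i)\le t\,d(x,C_i)+h\|u-z\|_i.$$

This proves (7).

By convexity, $w_i\ge w_i'+\langle g_i,t(x-c)-a\rangle$. Moreover,

$$t(x-c)-a=-h(u-z)+t(p-c)+h(p-z).$$

The last two terms have nonnegative inner products with $g_i$, since $p=P_iy$ and $c,z\in C_i$. This proves (8).

Let $b$ agree with $h(v-u)$ on $J_i$ and vanish elsewhere. By (3), $t'd(x^+,C_i)\le\|a+b\|$, so $w_i^+\le\psi(a+b)$. On the segment from $a$ to $a+b$ the Hessian of $\psi$ has norm at most $\sqrt e\,w_i'$. Taylor's formula gives (9). ■

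Define

$$L(\mu,w;u):=\langle\mu,u-z\rangle+\sum_iw_i\kappa_i(u).$$

This is a separable concave quadratic in $u$, and its maximum over $B$ is attained at $u=CA(\mu,w)$. Consequently, for this $u$ and every $\bar u\in B$,

$$L(\mu,w;\bar u)\le L(\mu,w;u)-\frac1{2s}\sum_iw_i\|\bar u-u\|_i^2. \tag{10}$$

We measure progress by

$$E_k:=\max_{u\in B}L\big(\mu^k,w(x^k,(k+1)h);u\big).$$

The choice $u=z$ shows that

$$E_k\ge\frac12\sum_iw_i\big(x^k,(k+1)h\big). \tag{11}$$

**Lemma 8** *Whatever the pair $(x^k,\mu^k)$, one iterative step of Algorithm 6 gives $E_{k+1}\le E_k$.*

**Proof.** Use the notation of the algorithm and of Lemma 7, with $\mu=\mu^k$ and $\mu^+=\mu^{k+1}$. Put

$$u^+=CA(\mu^+,w^+),\qquad\Delta=v-u,\qquad\Delta'=u^+-v.$$

By (9) and $0<\kappa_i\le1$,

$$E_{k+1}\le L(\mu^+,w';u^+)+h\sum_i\kappa_i(u^+)\langle g_i,\Delta\rangle+\tfrac{\sqrt e}2h^2\sum_iw_i'\|\Delta\|_i^2.$$

By (10), applied at $(\mu',w')$ where the maximizer is $v$,

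$$L(\mu^+,w';u^+)\le L(\mu^+,w';v)+\langle\mu^+-\mu',\Delta'\rangle-\frac1{2s}\sum_iw_i'\|\Delta'\|_i^2.$$

By (8) and the definition of $\mu^+$, the terms containing $z$ cancel and leave

$$L(\mu^+,w';v)\le L(\mu,w;v)-h\sum_i\kappa_i(v)\langle g_i,\Delta\rangle.$$

By (10) at $(\mu,w)$, and by (7),

$$L(\mu,w;v)\le E_k-\frac1{2s\sqrt e}\sum_iw_i'\|\Delta\|_i^2.$$

We add these four inequalities. The terms that involve $g_i$ combine into

$$h\sum_i\big(\kappa_i(u^+)-\kappa_i(v)\big)\langle g_i,\Delta\rangle-h\sum_i\big(\kappa_i(v)-\kappa_i(u)\big)\langle g_i,\Delta'\rangle. \tag{12}$$

For $a,b\in B$ we have $|\kappa_i(a)-\kappa_i(b)|\le\|a-b\|_i/\sqrt s$. Also, $g_i$ is supported on $J_i$ and $\|g_i\|\le w_i'$. With $\alpha_i=\|\Delta\|_i$ and $\beta_i=\|\Delta'\|_i$, the expression (12) is therefore at most $\frac1{2s}\sum_iw_i'\alpha_i\beta_i$. Hence

$$E_{k+1}-E_k\le\frac1{2s}\sum_iw_i'\left(\alpha_i\beta_i-\beta_i^2+\Big(\frac{\sqrt e}{16}-\frac1{\sqrt e}\Big)\alpha_i^2\right).$$

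The right-hand side is nonpositive, because $\alpha\beta-\beta^2\le\alpha^2/4$ and $\frac14+\frac{\sqrt e}{16}<\frac1{\sqrt e}$. ■

**Theorem 9** *Let $\{T_i\}_{i=1}^m$ be an $s$-sparse family of directed operators that satisfies (1). The sequence generated by Algorithm 6 satisfies*

$$\max_i\,d(x^k,C_i)\le\frac{4\sqrt s\,\ln(5m)}{k+1}\qquad\text{for all }k\ge0. \tag{13}$$

**Proof.** Since $d(0,C_i)\le\sqrt s$, we have $E_0\le m\cosh(1/4)$. Lemma 8 and (11) give

$$\exp\big((k+1)h\,d(x^k,C_i)\big)\le4E_k\le4m\cosh(1/4)<5m.\qquad■$$

Every cluster point of $\{x^k\}$ is thus a common fixed point. We do not claim that the whole sequence converges.

**Corollary 10** *The method that returns $x^k$ is $3k$-local. For each $i$ with $J_i\ne\emptyset$, the bound (13) on $d(x^k,C_i)$ holds with $m$ replaced by the number of operators that have a non-void coordinate within distance $3k$ of $J_i$.*

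**Proof.** Each of the steps (i)–(iii) moves information by at most one edge. Deleting the other operators therefore leaves $x^k$ unchanged on $J_i$. Apply Theorem 9 to the remaining family. ■

For example, if these neighborhoods grow polynomially, as on a grid, the error is $O(\sqrt s\log k/k)$ however large the problem is.

### 3.3 Finite strings and finite precision

**Lemma 11** *Let $K\ge1$ and $\beta=1/(100n(K+1)^2)$. Suppose that after each of the first $K$ iterative steps, $x^{k+1}$ and $\mu^{k+1}$ are perturbed by at most $\beta$ in each coordinate, with $\mu_j^{k+1}=0$ kept when $I_j=\emptyset$. Then $E_k\le1.1\,m$ and (13) holds for all $k\le K$.*

**Proof.** Let $E$ be the value of $E_{k+1}$ before the perturbation. By (11), $E\ge1/2$. Perturbing $\mu^{k+1}$ adds at most $2n\beta\le4n\beta E$. Perturbing $x^{k+1}$ multiplies each weight by at most $e^{(K+1)\beta/4}$, which by (11) adds at most $(K+1)\beta E$. The total increase is at most $E/(20(K+1))$. By Lemma 8, $E_k\le e^{1/20}m\cosh(1/4)<1.1\,m$, and the proof of Theorem 9 applies. ■

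**Theorem 12** *Let $\{T_i\}_{i=1}^m$ be an $s$-sparse family of directed operators that satisfies (1), with every $T_i-I$ closed at $0$, and let $0<\varepsilon\le1$. An $\varepsilon$-solution can be found in*

$$3\left\lceil4\sqrt s\ln(5m)/\varepsilon\right\rceil$$

*sweeps, with a memory of $O(n)$ numbers of $O(\log(2mn/\varepsilon))$ bits. In each sweep every operator is evaluated at most $N$ times, where $N$ depends on the family and on $\varepsilon$. For orthogonal projections, $N=1$.*

**Proof.** Run $K=\lceil4\sqrt s\ln(5m)/\varepsilon\rceil$ iterations. Only $x^k,\mu^k,u,v,y$ and the running sums are stored. The quantities (5) are recomputed whenever $T_i$ is read.

As long as $E_k\le1.1\,m$, inequalities (11) and (7) bound all weights by $O(m)$, and hence the entries of $\mu^k$ by $O(Km)$. On this range $\psi$ and $\nabla\psi$ are Lipschitz with constant $O(m)$. The maps $P_i$ are nonexpansive, and the denominators in (6) are at least $1$.

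An iteration is therefore a composition of a bounded number of maps whose Lipschitz constants are polynomial in $m$, $n$ and $K$. It has the accuracy required by Lemma 11 if the arithmetic and the projections have error at most $(2mnK)^{-c}$, for a suitable absolute constant $c$. We round $x^k,u,v,y$ so that they remain in $B$. Lemma 5 supplies such projections with a fixed number $N$ of evaluations. ■

## 4 Special case: Linear inequalities and lower bounds

In this section the $T_i$ are orthogonal projections onto half-spaces. Then $J_i$ is the support of the normal vector, and all hypotheses on the operators in Theorem 12 hold. The factor $\sqrt s$ in both lower bounds comes from the following substitution.

**Lemma 13** *Let $s\ge r$. Consider linear inequalities with at most $r$ variables each and with coefficients in $[-1,1]$. Replace each variable by the mean of its own $\lfloor s/r\rfloor$ new coordinates. The new system is $s$-sparse, and has a solution in the cube if the old one does. The means of any $\varepsilon$-solution violate each original inequality by at most*

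$$\gamma:=\varepsilon r\sqrt{2/s}. \tag{14}$$

**Proof.** Put $b=\lfloor s/r\rfloor\ge s/(2r)$. A solution of the old system is extended by repeating each value $b$ times. Each new normal vector has norm at most $\sqrt{r/b}\le r\sqrt{2/s}$. ■

### 4.1 Local methods

**Theorem 14** *Let $s\ge3$, $0<\varepsilon\le1/10$ and $m\ge(s/\varepsilon)^2$. Suppose that a $\rho$-local method returns an $\varepsilon$-solution of every $s$-sparse system of at most $m$ half-spaces that satisfies (1). Then*

$$\rho\ge\frac{\sqrt s\,\log_2m}{40\,\varepsilon}.$$

**Proof.** Let $\lambda=\lfloor\sqrt s/(13\varepsilon)\rfloor$ and $p=\lfloor\log_2(m/(6\lambda))\rfloor$. Then $\lambda\ge\sqrt s/(26\varepsilon)$. Since $6\lambda\le\sqrt m/2$, we also have $p-1\ge\frac13\log_2m$.

Take the rooted tree whose leaves all have depth $p$ and whose other vertices have degree $3$. For each vertex $v$ and each edge $e$ at $v$, introduce variables $\xi_{v,e,1},\dots,\xi_{v,e,\lambda}$. Impose

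$$\xi_{v,e,l}\le\xi_{v,e,l+1}\quad(l<\lambda),\qquad\xi_{v,e,\lambda}+\xi_{v',e,\lambda}\le0\quad(e=vv'),$$

$$\sum_{e\ni v}\xi_{v,e,1}\ge1\quad(v\text{ not a leaf}).$$

There are at most $6\lambda2^p\le m$ inequalities. They are satisfied by $\xi_{v,e,l}=1$ when $e$ leads from $v$ away from the root, and $\xi_{v,e,l}=-1$ otherwise. Apply Lemma 13 with $r=3$.

Run the method on every numbering of the coordinates and of the inequalities, and average the outputs. By convexity the average is an $\varepsilon$-solution. Let $\bar\xi$ denote its means, which violate the inequalities above by at most $\gamma$.

Suppose that $\rho<2\lambda(p-1)$. Let $v$ be the root and let $e=vv'$. The variables $\xi_{v,e,\lambda}$ and $\xi_{v',e,\lambda}$ are at distance greater than $\rho$ from every variable of the form $\xi_{\text{leaf},\cdot,1}$. Their neighborhoods are thus the same as in the system built on the infinite $3$-regular tree. That system has an automorphism exchanging the ends of $e$. Under a uniformly random numbering, the two numbered neighborhoods have the same distribution, so $\bar\xi_{v,e,\lambda}=\bar\xi_{v',e,\lambda}$.

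It follows that $\bar\xi_{v,e,\lambda}\le\gamma/2$, and then $\bar\xi_{v,e,1}\le(\lambda-\frac12)\gamma$. Summing over the three edges at the root gives $1\le3\lambda\gamma$. But $3\lambda\gamma\le9\sqrt2/13<1$. Hence $\rho\ge2\lambda(p-1)$, which proves the theorem. ■

By Corollary 10, Algorithm 6 attains this bound up to an absolute constant.

### 4.2 Methods with limited memory

In the *pointer chasing problem*, Alice holds a map $\varphi_A:\Omega\to\Omega$ and Bob holds a map $\varphi_B:\Omega\to\Omega$, where $\Omega$ is identified with $\{1,\dots,S\}$. Let $\varphi_p=\varphi_A$ for odd $p$ and $\varphi_p=\varphi_B$ for even $p$. Put $\pi^0=1$ and $\pi^p=\varphi_p(\pi^{p-1})$. The players must announce the parity of $\pi^k$. We use the following result of Mao, Yang and Zhang, which sharpens [19, 21].

**Theorem 15** [16, Corollary 1.3] *There is an absolute constant $c_0>0$ such that every randomized protocol for this problem that has at most $k-1$ messages, starts with Alice, and errs with probability at most $1/3$, uses at least $c_0S/k$ bits.*

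We need to encode $S$ possible pointers with about $S^{1/r}$ variables. The obvious encoding splits a pointer into $r$ parts. A union bound over the parts then multiplies the error by $r$ at each step, and only $O(\log(1/\varepsilon))$ steps survive. We instead track the error of a short fingerprint of the whole pointer. The separate parts contribute only through fingerprint collisions, and these are rare.

Fix integers $r,\ell\ge3$ and $k\ge1$, and a prime $q\ge2r\ell k$. Identify the field $F$ of $q$ elements with $\{0,\dots,q-1\}$. Let $\mathcal P$ be the set of polynomials over $F$ of degree less than $\ell$, and take

$$\Omega=\mathcal P^r,\qquad S=q^{r\ell}.$$

The fingerprint of $\alpha=(\alpha_1,\dots,\alpha_r)\in\Omega$ at $\tau\in F$ is $\alpha(\tau)\in F^r$.

The indices below range over $0\le p\le k$, $\tau\in F$, $a,a'\in F^r$, $f\in\mathcal P$, $1\le\nu\le r$ and $0\le j\le q$. Whenever $p+1$ appears, $p<k$. The variables and their *intended values* are as follows, where $[\,\cdot\,]$ is $1$ for a true statement and $0$ for a false one.

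| Variable | Intended value |
|---|---|
| $A^p_{\tau,a}$ | $[\pi^p(\tau)\ne a]$ |
| $D^p_{\nu,\tau,f}$ | $[\pi^p_\nu\ne f\text{ and }\pi^p_\nu(\tau)=f(\tau)]$ |
| $Z^p_{\nu,j,f}$ | $\ell^{-1}\sum_{\tau<j}D^p_{\nu,\tau,f}$ |
| $G^p_{\tau,a,f}$ | $[(\pi^p(\tau),\pi^p_1)\ne(a,f)]$ |
| $U^p_{\tau,a,f,a'}$ | $[(\pi^p(\tau),\pi^p_1)=(a,f)\text{ and }\pi^{p+1}(\tau)\ne a']$ |

The first group of inequalities does not depend on $\varphi_A$ or $\varphi_B$:

$$A^0_{\tau,\pi^0(\tau)}\le0, \tag{15}$$

$$Z^p_{\nu,0,f}\ge0,\qquad Z^p_{\nu,\tau+1,f}\ge Z^p_{\nu,\tau,f}+\ell^{-1}D^p_{\nu,\tau,f}, \tag{16}$$

$$Z^p_{\nu,q,f}\le A^p_{\tau,a}+D^p_{\nu,\tau,f}\qquad\text{if }a_\nu=f(\tau), \tag{17}$$

$$G^p_{\tau,a,f}\le A^p_{\tau,a}+D^p_{1,\tau,f}\qquad\text{if }a_1=f(\tau), \tag{18}$$

$$A^{p+1}_{\tau,a'}\le G^p_{\tau,a,f}+U^p_{\tau,a,f,a'}, \tag{19}$$

$$A^k_{\tau,a}\ge0,\qquad A^k_{\tau,a}+A^k_{\tau,a'}\ge1\quad\text{if }a\ne a'. \tag{20}$$

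In (16), $\tau+1$ is computed as an integer. The second group contains, for all $p<k$, $\tau\in F$ and $\alpha\in\Omega$, the inequality

$$U^p_{\tau,\,\alpha(\tau),\,\alpha_1,\,\varphi_{p+1}(\alpha)(\tau)}\le\sum_{\nu=2}^rD^p_{\nu,\tau,\alpha_\nu}. \tag{21}$$

Every inequality has at most $r$ variables and has coefficients in $[-1,1]$.

**Lemma 16** *The intended values lie in $[0,1]$ and satisfy (15)–(21).*

**Proof.** Distinct polynomials in $\mathcal P$ agree at fewer than $\ell$ points. Hence $0\le Z^p_{\nu,j,f}\le[\pi^p_\nu\ne f]$. Inequalities (15), (16), (19) and (20) are immediate.

For (17) and (18), suppose that the right-hand side vanishes. Then $\pi^p(\tau)=a$, so $\pi^p_\nu(\tau)=f(\tau)$, where $\nu=1$ in (18). Since $D^p_{\nu,\tau,f}=0$, this forces $\pi^p_\nu=f$. The left-hand side therefore vanishes too.

Suppose that the left-hand side of (21) equals $1$. Then $\pi^{p+1}\ne\varphi_{p+1}(\alpha)$, so $\pi^p\ne\alpha$. At the same time $\pi_1^p=\alpha_1$ and $\pi^p(\tau)=\alpha(\tau)$. Thus $D^p_{\nu,\tau,\alpha_\nu}=1$ for some $\nu\ge2$. ■

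**Lemma 17** *Suppose that real values of the variables violate each of (15)–(21) by at most $\gamma\le1/(100r\ell k)$. Then $\pi^k$ is the unique minimizer over $\Omega$ of*

$$\eta(\alpha):=\frac1q\sum_\tau A^k_{\tau,\alpha(\tau)}.$$

**Proof.** Define

$$\eta_p:=\max\Big\{0,\ \frac1q\sum_\tau A^p_{\tau,\pi^p(\tau)}\Big\},\qquad\theta_{p,\nu}:=\frac1q\sum_\tau D^p_{\nu,\tau,\pi^p_\nu}.$$

Take $f=\pi^p_\nu$. Sum the inequalities (16), and average (17) over $\tau$ with $a=\pi^p(\tau)$. This gives

$$\frac q\ell\,\theta_{p,\nu}-(q+1)\gamma\le Z^p_{\nu,q,f}\le\eta_p+\theta_{p,\nu}+\gamma.$$

Since $q/\ell-1\ge q/(2\ell)$ and $q+2\le2q$, we obtain

$$\theta_{p,\nu}\le\frac{2\ell}q\,\eta_p+4\ell\gamma. \tag{22}$$

Next add (18), (19) and (21), with $\alpha=\pi^p$, $a=\pi^p(\tau)$, $f=\pi^p_1$ and $a'=\pi^{p+1}(\tau)$, and average over $\tau$. Using (22) and $q\ge2r\ell k$, we get

$$\frac1q\sum_\tau A^{p+1}_{\tau,\pi^{p+1}(\tau)}\le\eta_p+\sum_{\nu=1}^r\theta_{p,\nu}+3\gamma\le\Big(1+\frac1k\Big)\eta_p+5r\ell\gamma.$$

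The last expression is nonnegative, so it also bounds $\eta_{p+1}$. By (15), $\eta_0\le\gamma$. Therefore

$$\eta(\pi^k)\le\eta_k\le e\,(1+5r\ell k)\gamma\le0.17.$$

If $\alpha\ne\pi^k$, the fingerprints of $\alpha$ and $\pi^k$ agree for at most a fraction $\ell/q\le1/6$ of the points $\tau$. By (20),

$$\eta(\alpha)+\eta(\pi^k)\ge\tfrac56(1-\gamma)-\tfrac13\gamma>0.8.$$

Hence $\eta(\alpha)>0.6>\eta(\pi^k)$. ■

**Theorem 18** *For every integer $r\ge3$ and every $\delta\in(0,1)$ there are constants $c,C>0$ with the following property. Let $s\ge r$, $0<\varepsilon\le c$ and $n\ge(s/\varepsilon)^C$. Consider a method with memory $M\le n^{r-\delta}$. Suppose that it returns an $\varepsilon$-solution, with probability at least $2/3$, for every $s$-sparse system of at most $n^r$ half-spaces in $R^n$ that satisfies (1). Then it makes at least $c\sqrt s/\varepsilon$ sweeps in the worst case.*

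*This remains true if the inequalities are required to have integer data bounded by $n$.*

**Proof.** Choose $\ell\ge3$ so large that, with $\omega:=\ell+2r+3$,

$$(r\ell-2)/\omega\ge r-\delta/2.$$

Let $k=\lfloor\sqrt s/(150r^2\ell\varepsilon)\rfloor$. If $c$ is small, then $k\ge4$. By Bertrand's postulate there is a prime $q$ with $n^{1/\omega}/2\le q\le n^{1/\omega}$. If $C\ge2\omega$, then $q\ge s/\varepsilon\ge\max\{s,2r\ell k\}$.

The system (15)–(21) has at most $5(k+1)q^{\ell+2r+1}\le q^{\omega-1}$ variables. After the substitution of Lemma 13 it has at most $q^\omega\le n$ coordinates, and we add unused coordinates to reach $n$. The first group has at most $q^\omega$ inequalities and the second has $kq^{r\ell+1}$, so there are at most $n^r$ in all. Multiplying by $\ell\lfloor s/r\rfloor$ makes their data integers bounded by $n$.

By Lemma 16, condition (1) holds. By the choice of $k$, the number $\gamma$ in (14) is at most $1/(100r\ell k)$. Lemma 17 therefore recovers $\pi^k$ from any $\varepsilon$-solution.

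Arrange the inequalities in two strings. The first consists of (15)–(20) and the inequalities (21) with $p+1$ odd, and is known to Alice. The second consists of the rest, and is known to Bob.

Suppose that the method makes at most $\sigma$ sweeps. The players simulate it by passing its memory state at the end of each string. After the last sweep Bob computes the output and announces the parity of $\pi^k$. This protocol has at most $2\sigma$ messages of at most $M$ bits each.

If $2\sigma\le k-1$, Theorem 15 gives $kM\ge c_0S/k$. Since $k\le q$, this implies

$$M\ge c_0q^{r\ell-2}\ge c_02^{-r\ell}n^{r-\delta/2}.$$

For small $c$ the number $n$ is large, and this contradicts $M\le n^{r-\delta}$. Thus $\sigma\ge k/2$, and the theorem follows after decreasing $c$. ■

The proof limits only the information exchanged between the two strings. It therefore also covers parallel string averaging with two strings, with arbitrary processing inside each string and an arbitrary merging operator, provided that each end-point is communicated in at most $M$ bits.

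### 4.3 Sharpness

With slightly superlinear memory, sampling removes the logarithm in Theorem 12.

**Proposition 19** *Fix $r\ge3$ and $\delta\in(0,1)$, and let $n$ be large. Suppose that (1) holds, $m\le n^r$, $0<\varepsilon\le1$, $s/\varepsilon\le n^{\delta/8}$, and each $C_i$ is specified by at most $n^{\delta/8}$ bits. Then a method with memory $n^{1+\delta}$ finds an $\varepsilon$-solution with probability at least $2/3$ in $O(r\sqrt s/(\delta\varepsilon))$ sweeps.*

**Proof.** Put

$$\lambda=\lceil n^{\delta/8}\rceil,\qquad K=\left\lceil\frac{4\sqrt s\,\ln(em)}{\varepsilon\ln\lambda}\right\rceil=O\Big(\frac{r\sqrt s}{\delta\varepsilon}\Big).$$

Take a grid of at most $n^n$ points of $B$ that approximates every point of $B$ within $\varepsilon/(2\sqrt s)$ in each coordinate. Say that a point *misses* $C_i$ if its distance from $C_i$ exceeds $\varepsilon/2$. By (3), some grid point misses no set.

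We choose one grid point in each of $K$ sweeps. Give $C_i$ the weight $\lambda^{a_i}$, where $a_i$ is the number of earlier points that miss it. Draw $\lceil2\lambda Kn\ln n\rceil$ sets independently, in proportion to these weights, by reservoir sampling. Then choose a grid point that misses none of the sampled sets.

A point that misses more than a fraction $1/(\lambda K)$ of the total weight passes this test with probability at most $n^{-2n}$. So, except with probability $Kn^{-n}$, the total weight grows by a factor of at most $1+1/K$ per sweep and never exceeds $em$. We stop if it does.

Each set is then missed at most $\ln(em)/\ln\lambda$ times, each time by a distance of at most $2\sqrt s$. By convexity, the mean of the $K$ points is an $\varepsilon$-solution. The points and the samples occupy $O(n^{1+3\delta/8}\log n)$ bits. ■

**Corollary 20** *Fix $r\ge3$ and $\delta\in(0,1)$. Let $s\ge r$, let $\varepsilon$ be sufficiently small, and let $n$ exceed a sufficiently large fixed power of $s/\varepsilon$. Consider $s$-sparse systems of at most $n^r$ linear inequalities, with integer data bounded by $n$, that satisfy (1). For every memory size $n^{1+\delta}\le M\le n^{r-\delta}$, the number of sweeps needed to find an $\varepsilon$-solution with probability $2/3$ is $\Theta_{r,\delta}(\sqrt s/\varepsilon)$.*

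**Proof.** Each inequality is specified by $O(s\log n)$ bits. Combine Theorem 18 with Proposition 19. ■

**Remark 21** *For a memory of $O(n)$ numbers, a factor $\log m$ remains between Theorems 12 and 18. Theorem 14 shows that a local method cannot remove it. We do not know whether a nonlocal method can.*

## References

[1] K.J. Ahn and S. Guha, Access to data and number of iterations: Dual primal algorithms for maximum matching under resource constraints, *ACM Transactions on Parallel Computing* **4** (2018).

[2] S. Assadi, A simple $(1-\varepsilon)$-approximation semi-streaming algorithm for maximum (weighted) matching, *Proceedings of SOSA* (2024); arXiv:2307.02968.

[3] S. Assadi, Y. Chen and S. Khanna, Polynomial pass lower bounds for graph streaming algorithms, *Proceedings of STOC* (2019), 265–276.

[4] S. Assadi, A. Jambulapati, Y. Jin, A. Sidford and K. Tian, Semi-streaming bipartite matching in fewer passes and optimal space, *Proceedings of SODA* (2022); arXiv:2011.03495.

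[5] H.H. Bauschke and P.L. Combettes, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, *Mathematics of Operations Research* **26** (2001), 248–264.

[6] Y. Censor, T. Elfving and G.T. Herman, Averaging strings of sequential iterations for convex feasibility problems, in: *Inherently Parallel Algorithms in Feasibility and Optimization and their Applications*, Elsevier, Amsterdam, 2001, 101–113.

[7] Y. Censor, D. Gordon and R. Gordon, Component averaging: An efficient iterative parallel algorithm for large and sparse unstructured problems, *Parallel Computing* **27** (2001), 777–808.

[8] Y. Censor and A. Segal, On the string averaging method for sparse common fixed-point problems, *International Transactions in Operational Research* **16** (2009), 481–494.

[9] L. Chen, G. Kol, D. Paramonov, R.R. Saxena, Z. Song and H. Yu, Almost optimal super-constant-pass streaming lower bounds for reachability, *Proceedings of STOC* (2021).

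[10] K.L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, *Journal of the ACM* **42** (1995), 488–499.

[11] J. Diakonikolas and G. Kornowski, Nearly-tight oracle complexity of packing and covering linear programs, arXiv:2611.30805 (2026).

[12] D. Gordon and R. Gordon, Component-averaged row projections: A robust, block-parallel scheme for sparse linear systems, *SIAM Journal on Scientific Computing* **27** (2005), 1092–1117.

[13] V. Guruswami and K. Onak, Superlinear lower bounds for multipass graph processing, *Algorithmica* **76** (2016), 654–683.

[14] A. Jambulapati and K. Tian, Revisiting area convexity: Faster box-simplex games and spectrahedral generalizations, arXiv:2303.15627 (2023).

[15] F. Kuhn, T. Moscibroda and R. Wattenhofer, Local computation: Lower and upper bounds, *Journal of the ACM* **63** (2016).

[16] X. Mao, G. Yang and J. Zhang, Gadgetless lifting beats round elimination: Improved lower bounds for pointer chasing, *Proceedings of ITCS* (2025); arXiv:2411.10996.

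[17] A. Nemirovski, Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, *SIAM Journal on Optimization* **15** (2004), 229–251.

[18] Yu. Nesterov, Smooth minimization of non-smooth functions, *Mathematical Programming* **103** (2005), 127–152.

[19] N. Nisan and A. Wigderson, Rounds in communication complexity revisited, *SIAM Journal on Computing* **22** (1993), 211–219.

[20] J. Sherman, Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow, *Proceedings of STOC* (2017), 452–460.

[21] A. Yehudayoff, Pointer chasing via triangular discrimination, *Combinatorics, Probability and Computing* **29** (2020), 485–494.
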